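\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\Box$\medskip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\tG}{\widetilde G}
\newcommand{\hG}{\widehat G}
\newcommand{\calA}{\mathcal A}
\newcommand{\calN}{\mathcal N}
\newcommand{\calU}{\mathcal U}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\alg}{{\sf DADPREC}}

\title{A short proof of the convergence rate of\\ asynchronous adaptive first-order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary and self-contained proof is given of the theorem of Gratton and Toint on the
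convergence rate of asynchronous adaptively preconditioned gradient methods for nonconvex
problems. The proof follows a single scalar and uses two inequalities valid for every run of
the algorithm. It needs no operator monotone functions and no conditional expectations. The
resulting bound is sharper than the original one, and it holds without assuming that the
gradient oracle is unbiased. The stepsize is misplaced in two constants of the original
statement. These constants are corrected, and examples show that the printed ones are not valid.
\end{abstract}

\section{Introduction}

This note is about the speed at which adaptive gradient methods approach stationarity for
\begin{equation}\label{problem}
\min_{X\in\mathbb R^N} F(X)=\E{f(X,\xi)},
\end{equation}
where $\xi$ is random and $F$ is smooth but need not be convex. The variables are split into
blocks, which different processors update without waiting for each other. Gratton and Toint
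\cite{GTasync} model such methods by a delayed framework called \alg. Their main theorem
\cite[Theorem~3.1]{GTasync} bounds the average expected gradient norm over iterations
$0,\dots,t$ by a multiple of $\Theta_t/\sqrt{t+1}$. Here $\Theta_t$ grows like
$\nu_t\sqrt{\log\nu_t}$, and $\nu_t^2$ measures the cumulative variance of the oracle.

We first recall, in order of appearance, the work on which our argument draws. Comparing a
block gradient with its value at the last update of the block is classical for asynchronous
and cyclic methods \cite{BT89,BT13}. The log-determinant estimate used below is that of Hazan,
Agarwal and Kale \cite{HAK07}, and its combination with the arithmetic-geometric mean
inequality is standard for linear bandits \cite{APS11}. Two further devices are familiar from
the analysis of {\sf AdaGrad} with a scalar stepsize \cite{LO19,WWB19,KLC22}: bounding every
stepsize below by the last one, and deriving an inequality in which the accumulated gradients
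appear on both sides. The simple proofs in \cite{DBBU22,WZMC23} concern synchronous scalar or
diagonal methods under other noise conditions. The synchronous version of \alg\ was introduced
in \cite{GTsync}, from which come the structural assumptions below and the treatment of the
noise by the Cauchy-Schwarz inequality. A block-coordinate {\sf AdaGrad} method is analyzed in
\cite{Ser26}.

The only proof of the asynchronous theorem that we know is the original one. It imports seven
lemmas and a theorem from \cite{GTsync}, and adds a telescoping argument and an analysis of
the delays. Most of the imported material serves to bound the trace of the square root of the
preconditioner. Our contribution is a proof in which this quantity does not appear. It is
enough to follow the \emph{square root of the trace} of the accumulated updates, and to treat
errors and delays by the triangle inequality in a norm on whole trajectories.
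Table~\ref{tab} compares the two proofs. No result of \cite{GTsync,GTasync} is used in ours.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{5.4cm}|p{5.2cm}|}
\hline
Step & Proof in \cite{GTasync} & This note\\
\hline
first-order term & trace inequality for square roots of noncommuting matrices
 \cite[Lemma 3.2]{GTsync} & an eigenvalue is at most the trace\\
\hline
second-order term & operator monotonicity and derivatives of spectral functions
 \cite[Lemmas 3.3, 3.4]{GTsync} & $1-x\le-\log x$\\
\hline
implicit inequality & \cite[Lemmas 3.6--3.8, Theorem 3.9]{GTsync} & test at a single value\\
\hline
true gradients & unbiasedness and two separate estimates, giving three terms
 & triangle inequality, giving one term\\
\hline
\end{tabular}
\caption{\label{tab}The ingredients of the two proofs.}
\end{table}

Section~\ref{s:algo} recalls the framework. Section~\ref{s:conv} states the result and
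compares it with the original statement, and Section~\ref{s:concl} concludes. The complete
proof is in Appendix~1. Appendix~2 contains the two examples on the printed constants.

\medskip\noindent
\textbf{Notations:} Logarithms are natural, and a product $x\log x$ or
$x\sqrt{\max[1,\log x]}$ is zero at $x=0$. For symmetric matrices, $A\preceq B$ means that
$B-A$ is positive semidefinite. We write $G(X)=\nabla F(X)$ and $G_j=G(X_j)$. An additional
subscript $\ell$ selects a block.

\section{\alg: a delayed adaptive first-order framework}\label{s:algo}

Let $\mathbb R^N=\prod_{\ell=1}^L\mathbb R^{d_\ell}$, with its standard inner product (matrix
blocks are viewed as vectors). Block $\ell$ carries a norm $\|\cdot\|_\ell$ with dual
$\|\cdot\|_{*,\ell}$. The norm of the product space and its dual are given by
\[
\|Y\|^2=\sum_{\ell=1}^L\|Y_\ell\|_\ell^2
\quad\mbox{and}\quad
\|Y\|_*^2=\sum_{\ell=1}^L\|Y_\ell\|_{*,\ell}^2 .
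\]
A \emph{method} for block $\ell$ is a pair $(\calU,\calN)$ of maps on $\mathbb R^{d_\ell}$,
where $\calU(Y)^2$ is a symmetric positive semidefinite matrix of order $d_\ell$, and
$\calN(Y)\in\mathbb R^{d_\ell}$ satisfies $\|\calN(Y)\|_\ell\le1$. Each block has a collection
$\mathcal M_\ell$ of admissible methods.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1: \alg\ \cite{GTasync}}\\[1ex]
The data are $X_0$, $\eta>0$ and $\varsigma>0$, and $\Pi_{-1,\ell}=\varsigma I$ for all $\ell$.
Iteration $j\ge0$ is as follows.
\begin{enumerate}
\item Choose a nonempty set $\calA_j\subseteq\{1,\dots,L\}$ of \emph{active} blocks.
\item For each active block $\ell$, obtain an estimate $\tG_{j,\ell}$ of $G_{j,\ell}$, choose
$(\calU,\calN)\in\mathcal M_\ell$ and set
\[
V_{j,\ell}=\calU(\tG_{j,\ell})^2,\qquad \Pi_{j,\ell}=\Pi_{j-1,\ell}+V_{j,\ell},
\]
\[
Z_{j,\ell}=\Pi_{j,\ell}^{-1/2}\tG_{j,\ell},\qquad
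S_{j,\ell}=\|Z_{j,\ell}\|_{*,\ell}\,\calN(Z_{j,\ell}).
\]
\item For the other blocks, keep $\Pi_{j,\ell}=\Pi_{j-1,\ell}$ and let $\tG_{j,\ell}$,
$V_{j,\ell}$, $Z_{j,\ell}$ and $S_{j,\ell}$ be zero.
\item Set $X_{j+1}=X_j-\eta S_j$.
\end{enumerate}}}
\end{center}

\noindent We add two comments.
\begin{enumerate}
\item The active sets and the methods may be chosen at random. The estimate $\tG_{j,\ell}$ may
be both noisy and out of date. We denote its error by $E_{j,\ell}=\tG_{j,\ell}-G_{j,\ell}$ for
$\ell\in\calA_j$, and set $E_{j,\ell}=0$ otherwise.
\item The shared-memory algorithm {\sf ASADPREC} is identified with an instance of \alg\ in
\cite[Section~2]{GTasync}. The theorem itself concerns \alg.
\end{enumerate}

\section{Convergence of the momentum-less \alg}\label{s:conv}

Our assumptions are those of \cite{GTasync}, with unbiasedness left out. The first two concern
the problem.

\begin{assumption}[Boundedness]\label{a:low}
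$F\ge\flow$ on $\mathbb R^N$, and $\delta=\E{F(X_0)}-\flow$ is finite.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:lip}
$F$ is differentiable and $\|G(X)-G(Y)\|_*\le L_G\|X-Y\|$ for all $X,Y$.
\end{assumption}

\noindent
The next two concern the methods. They cover {\sf AdaNorm}, full and diagonal {\sf AdaGrad}
and adaptive {\sf Muon} \cite{GTsync}.

\begin{assumption}[Structural identities]\label{a:id}
For all $j\ge0$ and $\ell\in\calA_j$,
\begin{equation}\label{id}
\ip{\tG_{j,\ell},S_{j,\ell}}=\tr\big(\Pi_{j,\ell}^{-1/2}V_{j,\ell}\big)
\quad\mbox{and}\quad
\|Z_{j,\ell}\|_{*,\ell}^2=\tr\big(\Pi_{j,\ell}^{-1}V_{j,\ell}\big).
\end{equation}
\end{assumption}

\begin{assumption}[Gradient-preconditioner compatibility]\label{a:comp}
For some $\kappa_\circ\ge1$, every admissible method for every block $\ell$ satisfies
$\|Y\|_{*,\ell}^2\le\kappa_\circ\tr(\calU(Y)^2)$ for all $Y$.
\end{assumption}

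\noindent
In \cite{GTasync}, the first identity in \eqref{id} is printed with $G_{j,\ell}$ but used with
$\tG_{j,\ell}$. Our proof covers both versions, since the printed one merely removes the error
term from \eqref{descent} below. Taking $\kappa_\circ\ge1$ is no restriction for a method that
satisfies \eqref{id} whatever the oracle returns.\footnote{Let the first estimate $Y$ tend to
zero, and put $V=\calU(Y)^2$. The second identity gives $\tr((\varsigma I+V)^{-1}V)\to0$, so
$V\to0$. The same identity then gives $\|Y\|_{*,\ell}^2/\tr V\to1$, which forces
$\kappa_\circ\ge1$.} The last two assumptions concern the oracle and the schedule.

\begin{assumption}[Cumulative variance]\label{a:var}
There are numbers $\omega\ge0$ and $\nu_t\ge0$ such that, for all $t\ge0$,
\[
\sum_{j=0}^t\E{\|E_j\|_*^2}\le\nu_t^2+\omega^2\sum_{j=0}^t\E{\|Z_j\|_*^2}.
\]
\end{assumption}

\begin{assumption}[Bounded delays]\label{a:del}
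For some integer $\tau\ge0$, no block stays inactive for more than $\tau$ consecutive iterations.
\end{assumption}

\noindent
Assumption~\ref{a:del} spells out how the delay bound is used in the proof in \cite{GTasync},
namely as a bound on the time since the last update of each block. We do not require that all
blocks be active at the first iteration.

To state the result, let
\[
u_t=12\sqrt N\,\nu_t,\qquad v=24N(\omega+L_G\eta),\qquad
\kappa_0=-\sum_{\ell=1}^Ld_\ell\log d_\ell-N\log\varsigma,
\]
\begin{equation}\label{Theta}
\Theta_t=\max\left[\,e,\;\; e^{\kappa_0/(2N)},\;\;3\Big(\frac{\delta}{\eta}+\varsigma N\Big),\;\;
v\log v,\;\; u_t\sqrt{\max[1,\log u_t]}\,\right].
\end{equation}

\begin{theorem}\label{main}
Under Assumptions~\ref{a:low} to \ref{a:del}, the iterates of \alg\ satisfy, for all $t\ge0$,
\begin{equation}\label{bound}
\E{\Big(\sum_{j=0}^t\|G_j\|_*^2\Big)^{1/2}}
\le\sqrt{\kappa_\circ}\,\max\big[\tau,\sqrt{\tau+1}\,\big]\,\Theta_t .
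\end{equation}
In particular, if $\tau\ge1$ and $\kappa_c=\kappa_\circ\tau\sqrt L$, then
\begin{equation}\label{rate}
\min_{0\le j\le t}\E{\|G_j\|_*}\le\frac1{t+1}\sum_{j=0}^t\E{\|G_j\|_*}
\le\frac{\kappa_c\,\Theta_t}{\sqrt{t+1}} .
\end{equation}
\end{theorem}

\begin{proof}See Appendix~1.\end{proof}

\noindent
Theorem~3.1 of \cite{GTasync} assumes in addition that the oracle is unbiased, and asserts
\eqref{rate} with the larger numerator
\begin{equation}\label{orig}
L_G\eta\sqrt{\tau L\kappa_0}+L_G\eta\sqrt{2\tau LN\log\Theta_t}+\kappa_c\Theta_t .
\end{equation}
It therefore follows from Theorem~\ref{main}, once the following slips in its statement are
corrected.
\begin{enumerate}
\item The quantity \eqref{orig} vanishes for $\tau=0$, so $\tau\ge1$ must be understood. The
bound \eqref{bound} also covers $\tau=0$.
\item The third entry of \eqref{Theta} is the one obtained in \cite[Theorem~A.4]{GTasync}. In
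\cite[Theorem~3.1]{GTasync} it appears as $\delta+\eta\varsigma N$, without the factor $3/\eta$.
Example~1 of Appendix~2 shows that the statement is false with that value.
\item Both of these theorems print $L_G/\eta$ instead of $L_G\eta$ in $v$. The inequality from
which they are derived \cite[Theorem~A.3]{GTasync} has the coefficient $\omega+L_G\eta/2$ after
division by $\eta$. For $\eta\le1$ the misprint can only increase $\Theta_t$, so \eqref{rate}
holds with it too. Example~2 shows that for large $\eta$ it makes the statement false.
\end{enumerate}

Leaving out unbiasedness is useful, because a gradient computed at an earlier iterate is in
general a biased estimate of the current one. In fact, only the sampling error has to be
controlled.

\begin{corollary}\label{stale}
Let $\tau_{j,\ell}$ be integers with $0\le\tau_{j,\ell}\le\min[j,\tau]$. Make the assumptions of
Theorem~\ref{main}, but with the errors on the active blocks in Assumption~\ref{a:var} replaced
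by $\tG_{j,\ell}-G_{j-\tau_{j,\ell},\ell}$. Then the conclusions hold with $\nu_t^2$ and
$\omega^2$ replaced by $2\nu_t^2$ and $2\omega^2+2\tau^2L_G^2\eta^2$.
\end{corollary}

\begin{proof}See Appendix~1.\end{proof}

\section{Conclusions and perspectives}\label{s:concl}

The convergence theorem for \alg\ follows from two inequalities on one scalar and a triangle
inequality for the delays. This shorter argument also removes the unbiasedness assumption, the
first two terms of \eqref{orig} and the factor $\sqrt L$. We have not treated the momentum
variants of \cite{GTasync}. Since a momentum is a biased gradient estimate, it would be natural
to study them in the same way.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}
\section*{Appendix 1: Detailed analysis for momentum-less \alg}

Fix $t$. On sequences $Y=(Y_0,\dots,Y_t)$ in $\mathbb R^N$ we use the norm
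$\sn{Y}=(\sum_{j=0}^t\|Y_j\|_*^2)^{1/2}$. Let $\Pi_j$ and $V_j$ be the block-diagonal matrices
of order $N$ with blocks $\Pi_{j,\ell}$ and $V_{j,\ell}$, so that
$\Pi_j=\varsigma I+V_0+\dots+V_j$. Summing over the blocks gives
\begin{equation}\label{global}
\ip{\tG_j,S_j}=\tr(\Pi_j^{-1/2}V_j),\qquad
\|S_j\|^2\le\|Z_j\|_*^2=\tr(\Pi_j^{-1}V_j)\le N .
\end{equation}
The scalar that we follow is
\[
R=\Big(\sum_{j=0}^t\tr V_j\Big)^{1/2}.
\]

\begin{lemma}\label{l:R}
Under Assumptions~\ref{a:low} to \ref{a:id}, every run of the algorithm satisfies
\begin{align}
\sn{Z}^2&\le2N\log\Big(1+\frac{R}{\sqrt{N\varsigma}}\Big),\label{ZR}\\
R&\le\frac{\sqrt\varsigma}{2}+\frac{F(X_0)-\flow}{\eta}+\sn{E}\,\sn{Z}
+\frac{L_G\eta}{2}\sn{Z}^2.\label{RZ}
\end{align}
\end{lemma}

\begin{proof}
The eigenvalues of $\Pi_j^{-1}\Pi_{j-1}$ are positive. Applying $1-x\le-\log x$ to each of them
gives
\[
\|Z_j\|_*^2=\tr(I-\Pi_j^{-1}\Pi_{j-1})\le\log\det\Pi_j-\log\det\Pi_{j-1}.
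\]
Sum over $j$ and use $\det\Pi_t\le(\tr\Pi_t/N)^N=(\varsigma+R^2/N)^N$. This gives
$\sn{Z}^2\le N\log(1+R^2/(N\varsigma))$, which implies \eqref{ZR}.

Next, $\Pi_j\preceq(\varsigma+R^2)I$ for $j\le t$, so every eigenvalue of $\Pi_j^{-1/2}$ is at
least $(\varsigma+R^2)^{-1/2}$. By \eqref{global},
\[
\sum_{j=0}^t\ip{\tG_j,S_j}\ge\frac{R^2}{\sqrt{\varsigma+R^2}}\ge\frac{R^3}{\varsigma+R^2}
=R-\frac{\varsigma R}{\varsigma+R^2}\ge R-\frac{\sqrt\varsigma}{2}.
\]
Since $S_j$ vanishes on inactive blocks, $\ip{G_j,S_j}=\ip{\tG_j-E_j,S_j}$. The usual descent
inequality $F(X_{j+1})\le F(X_j)-\eta\ip{G_j,S_j}+\frac12L_G\eta^2\|S_j\|^2$ therefore yields
\begin{equation}\label{descent}
\ip{\tG_j,S_j}\le\frac{F(X_j)-F(X_{j+1})}{\eta}+\|E_j\|_*\|Z_j\|_*+\frac{L_G\eta}{2}\|Z_j\|_*^2 .
\end{equation}
Summing over $j$ and applying the Cauchy-Schwarz inequality proves \eqref{RZ}.
\end{proof}

\begin{lemma}\label{l:delay}
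Let $H_{j,\ell}=G_{\pi(j,\ell),\ell}$, where $\max[0,j-\tau]\le\pi(j,\ell)\le j$. Under
Assumption~\ref{a:lip},
\[
\sn{G-H}\le\tau L_G\eta\,\sn{Z}.
\]
\end{lemma}

\begin{proof}
The vector $G_j-H_j$ is the sum, over $\max[0,j-\tau]\le i<j$, of the differences $G_{i+1}-G_i$
with the blocks $\ell$ such that $\pi(j,\ell)>i$ set to zero. Setting blocks to zero does not
increase $\|\cdot\|_*$. Hence $\|G_j-H_j\|_*\le L_G\eta\sum_{k=1}^{\tau}\|Z_{j-k}\|_*$, where
$Z_i=0$ for $i<0$. Each of the $\tau$ shifted sequences $(\|Z_{j-k}\|_*)_{0\le j\le t}$ has
Euclidean norm at most $\sn{Z}$, so the triangle inequality gives the result.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}

We drop the subscript $t$ from $\Theta_t$, $\nu_t$ and $u_t$, and set
\[
r=\E{R},\qquad D=\E{\sn{Z}^2},\qquad \Lambda=4N\log\Theta\ge4 .
\]

\noindent\textbf{Step 1: the constants.}
We have $\sum_\ell d_\ell\log d_\ell\le N\log N$, $u\le\Theta$ and
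$v\le\max[e,v\log v]\le\Theta$. Thus \eqref{Theta} gives
\begin{equation}\label{c1}
\frac1{\sqrt{N\varsigma}}\le\Theta,\qquad \nu\le\frac\Theta{12},\qquad
\omega+L_G\eta\le\frac\Theta{24},\qquad\frac\delta\eta+\varsigma\le\frac\Theta3 .
\end{equation}
The inequality $\log s\le s/e$ implies $x\log y\le x\log x+y/e$. With $(x,y)=(u^2,\Theta^2)$
and $(x,y)=(v,\Theta)$, it gives $72\nu^2\Lambda\le(2+1/e)\Theta^2$ and
$6(\omega+L_G\eta)\Lambda\le(1+1/e)\Theta$. Also
$\sqrt\varsigma/2\le\varsigma+1/16\le\varsigma+\Theta/(16e)$. Therefore
\begin{equation}\label{c2}
\frac{\sqrt\varsigma}2+\frac\delta\eta\le0.36\,\Theta,\qquad
\nu\sqrt\Lambda\le0.19\,\Theta,\qquad
(\omega+L_G\eta)\Lambda\le0.23\,\Theta .
\end{equation}

\noindent\textbf{Step 2: bounding $r$ and $D$.}
By \eqref{global}, $D$ is finite. Take expectations in \eqref{RZ}. The Cauchy-Schwarz inequality
and Assumption~\ref{a:var} give
\begin{equation}\label{rD}
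r\le\frac{\sqrt\varsigma}2+\frac\delta\eta+\nu\sqrt D+\Big(\omega+\frac{L_G\eta}2\Big)D<\infty .
\end{equation}
Let $\lambda=\max[1,\,r/(0.8\,\Theta)]$. From \eqref{ZR}, \eqref{c1} and the inequalities of
Jensen and Bernoulli,
\[
D\le2N\log(1+0.8\lambda\Theta^2)\le2N\lambda\log(1+0.8\,\Theta^2)\le\lambda\Lambda ,
\]
where the last step uses $\Theta^2\ge e^2>5$. Now \eqref{rD} and \eqref{c2} give
$r\le0.78\,\lambda\Theta$. If $\lambda>1$, this contradicts $r=0.8\,\lambda\Theta$. So
$\lambda=1$ and $D\le\Lambda$. Since $\sqrt\Lambda\le\Lambda/2$, \eqref{rD} and \eqref{c2} give
\begin{equation}\label{key}
r+L_G\eta\sqrt D\le\frac{\sqrt\varsigma}2+\frac\delta\eta+\nu\sqrt\Lambda+(\omega+L_G\eta)\Lambda
\le0.78\,\Theta .
\end{equation}

\noindent\textbf{Step 3: the true gradients.}
Let $\hG_{i,\ell}=G_{i,\ell}$ if $\ell\in\calA_i$ or $i=0$, and $\hG_{i,\ell}=0$ otherwise. Let
$\pi(j,\ell)$ be the largest $i\le j$ such that $\ell\in\calA_i$ or $i=0$. By
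Assumption~\ref{a:del}, $j-\pi(j,\ell)\le\tau$. So Lemma~\ref{l:delay} applies, and $H$ is made
of the entries $\hG_{i,\ell}$, each repeated at most $\tau+1$ times. Moreover
$\sn{\tG}\le\sqrt{\kappa_\circ}R$ by Assumption~\ref{a:comp}. Hence
\begin{equation}\label{path}
\sn{G}\le\sqrt{\tau+1}\,\sn{\hG}+\tau L_G\eta\sn{Z}
\le\sqrt{\tau+1}\,\Big(\sqrt{\kappa_\circ}R+\sn{\hG-\tG}\Big)+\tau L_G\eta\sn{Z}.
\end{equation}
By construction, $\sn{\hG-\tG}^2\le\sn{E}^2+\|G_0\|_*^2$. The descent inequality along a
steepest-descent direction gives $\flow\le F(X_0)-s\|G_0\|_*+\frac12L_Gs^2$ for all $s\ge0$, so
$\|G_0\|_*^2\le2L_G(F(X_0)-\flow)$. Using Assumption~\ref{a:var}, \eqref{c1} and \eqref{c2}, we get
\[
\E{\sn{\hG-\tG}^2}\le\nu^2+\omega\cdot\omega\Lambda+2L_G\eta\cdot\frac\delta\eta
\le\Big(\frac1{144}+\frac{0.23}{24}+\frac1{36}\Big)\Theta^2\le(0.22\,\Theta)^2 .
\]
Taking expectations in \eqref{path} and recalling that $\kappa_\circ\ge1$, we obtain
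\[
\E{\sn{G}}\le\sqrt{\kappa_\circ}\,\max\big[\tau,\sqrt{\tau+1}\,\big]
\Big(r+0.22\,\Theta+L_G\eta\sqrt D\Big).
\]
Together with \eqref{key}, this is \eqref{bound}.

To deduce \eqref{rate}, note that $\sum_{j=0}^t\|G_j\|_*\le\sqrt{t+1}\,\sn{G}$. If $L\ge2$ and
$\tau\ge1$, then $\max[\tau,\sqrt{\tau+1}]\le\tau\sqrt L$. If $L=1$, the only block is always
active, and we may use \eqref{bound} with $\tau=0$. \hfill$\Box$

\subsection*{Proof of Corollary~\ref{stale}}

Let $E'$ be the sequence of modified errors. Lemma~\ref{l:delay} with
$\pi(j,\ell)=j-\tau_{j,\ell}$ gives $\sn{E}\le\sn{E'}+\tau L_G\eta\sn{Z}$. Squaring and taking
expectations yields Assumption~\ref{a:var} with the stated constants. \hfill$\Box$

\section*{Appendix 2: Two examples on the printed constants}

These examples justify the corrections of Section~\ref{s:conv} and play no role in the proof.
Both use one-dimensional {\sf AdaGrad} with exact gradients,
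\[
X_0=0,\qquad X_{j+1}=X_j-\eta\,G_j\Big/\sqrt{1+G_0^2+\dots+G_j^2}.
\]
All assumptions of \cite{GTasync} hold with $N=L=\tau=\varsigma=\kappa_\circ=1$ and
$\nu_t=\omega=\kappa_0=0$. The bound with numerator \eqref{orig} then reads
\begin{equation}\label{claim}
\frac1{\sqrt{t+1}}\sum_{j=0}^t|G_j|\le L_G\eta\sqrt{2\log\Theta_t}+\Theta_t .
\end{equation}

\paragraph{Example 1: the entry $\delta+\eta\varsigma N$.}
For a large integer $n$, take $\eta=1/n$, $L_G=n^{-1/2}$ and $t+1=n^2$. Let $F'=-1$ on
$(-\infty,2]$. Beyond $2$, let $F'$ increase with slope $L_G$ until it reaches zero, and then
stay there. Thus $\delta=2+\sqrt n/2$. Since $\eta\sum_{j=0}^t(j+2)^{-1/2}\le2$, the iterates
$X_0,\dots,X_t$ lie in $[0,2]$, and the left-hand side of \eqref{claim} equals $n$. With
$\Theta_t$ as printed in \cite[Theorem~3.1]{GTasync}, the right-hand side is
$O(\sqrt n\log n)$. So \eqref{claim} fails for large $n$.

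\paragraph{Example 2: the term $L_G/\eta$.}
For a large integer $m$, take $\gamma=2^m$, $\eta=\sqrt\gamma$ and $t+1=m+m^2$. Prescribe
$G_j=-\sqrt3\,2^j$ for $j<m$, and $G_j=-\gamma$ for $m\le j\le t$. The first $m$ steps then have
length $h=\sqrt3\,\eta/2$. The later ones have lengths $\eta/\sqrt2,\eta/\sqrt3,\dots$, so that
$X_t-X_m\le2m\eta$.

Let $F'$ be the piecewise linear function with value $G_j$ at each $X_j$ ($j\le t$), value
$9\gamma$ at the midpoints of the first $m$ steps, and value $0$ at $X_t+\eta$, extended by
constants on both sides. Then $F'\ge-\gamma$, and its slopes are at most $20\gamma/h\le24\eta$ in
absolute value, so we may take $L_G=24\eta$. The function $F$ increases by at least
$4\gamma h\ge3\gamma\eta$ over each of the first $m$ steps, and decreases by at most
$(2m+1)\gamma\eta$ beyond $X_m$. Hence $\delta=F(0)-\inf F\le\gamma h\le\gamma\eta$.

If $\Theta_t$ is defined by \eqref{Theta} with $L_G/\eta=24$ in place of $L_G\eta$, as in
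\cite[Theorem~A.4]{GTasync}, then $\Theta_t=O(\gamma)$. The right-hand side of \eqref{claim} is
then $O(\gamma\sqrt m)$, whereas its left-hand side is at least $\gamma m/\sqrt2$. So
\eqref{claim} fails for large $m$.

\end{document}
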